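# Stein's Paradox for Causal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common argument for predicting with the causal function is that every other predictor becomes worse under some sufficiently strong intervention. We show that, under hidden confounding and shift interventions, this argument fails once there are four covariates. We allow an arbitrary causal function, nonlinear confounding and all measurable predictors. The causal function is always minimax, and with at most three covariates it is the only minimax predictor. With four or more it is generically inadmissible: a bounded analytic correction strictly lowers its risk in the training distribution and under every shift, however large. The proof solves a nonlinear convolution equation by means of a Fourier restriction estimate. We also show that, among linear models with many independent and identically distributed confounders, only the Gaussian model avoids this phenomenon. Finally, we characterize the classes of interventions, closed under composition, for which the causal function is minimax in every model.

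**Keywords:** Distribution generalization, causality, hidden confounding, admissibility, Fourier restriction.

## 1 Introduction

Suppose that a response $Y$ is to be predicted from covariates $X\in\mathbb R^d$, that hidden variables influence both, and that $X$ will be shifted by an unknown amount at test time. The training regression function exploits the confounding and may predict badly after the shift. The causal function ignores the confounding and has the same risk after every shift. This suggests a trade-off: any improvement on the causal function in one environment must be paid for in another.

Jakobsen (2021, Chapter 3), based on Christiansen et al. (2022), develops a framework in which to study this trade-off. There, the causal function is minimax whenever one of the interventions removes the confounding (Proposition 3.1). Shifts do not remove it, and for them optimality is proved among linear predictors only. The causal function is the unique linear minimax solution under unbounded shifts (Proposition 3.2). Every other linear predictor can be arbitrarily bad under interventions on exogenous variables (Proposition 3.13).

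We ask whether the trade-off persists when nonlinear predictors are allowed. It does for $d\le3$. For $d\ge4$ it generically does not, even in linear models. One can then exploit the hidden confounding without knowing anything about the size or direction of future shifts, and do strictly better than the causal function under each of them.

### 1.1 Related Work

Minimax properties of causal predictors are discussed by Rojas-Carulla et al. (2018), Meinshausen (2018) and Bühlmann (2020). Bing et al. (2023) treat nonlinear causal functions under hard interventions. Anchor regression (Rothenhäusler et al., 2021) and K-class estimators (Jakobsen, 2021, Chapter 2) improve on the causal function when the shifts are bounded. Gnecco et al. (2023) show that an invariant predictor, the boosted control function, is worst-case optimal under unbounded shifts. Kühne et al. (2026) give sufficient conditions and counterexamples for worst-case optimality of prediction from the stable blanket. Our main question is whether a minimax causal predictor can be improved under all shifts at once.

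The closest mathematical work concerns the phenomenon of Stein (1956). If the noise of $Y$ is a coordinate of the noise of $X$, our problem is to estimate one coordinate of a location vector. This problem was studied by Portnoy (1975) and Berger (1976a,b); see also Brown (1979). Berger showed that the best equivariant estimator is admissible in dimension at most three and can be inadmissible from dimension four on. The number four is therefore due to him, and Theorem 1(ii) below extends his admissibility result to general confounding.

To our knowledge, those inadmissibility results rely on explicit solutions of a differential inequality and need a definiteness condition on a matrix of third moments. Such a condition is not generic. Theorem 1(iii) needs only a rank condition, and Theorem 2 allows all third moments to vanish.

### 1.2 Contributions and Structure

Section 2 introduces the model. The paper then makes three contributions.

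1. We show that four is the exact number of covariates from which on the causal function is generically inadmissible under shifts (Section 3.1).
2. For independent and identically distributed confounders, we determine all models in which it is admissible in every dimension (Section 3.2).
3. We prove a converse to the sufficient condition of confounding removal, for classes of interventions that are closed under composition (Section 4).

All proofs are in Appendix A.

## 2 Framework

We use the model of Jakobsen (2021, Chapter 3):
$$
X:=g(A)+\xi_X,\qquad Y:=f(X)+\xi_Y. \tag{1}
$$
The exogenous variable $A$ is independent of the noise $(\xi_X,\xi_Y)\in\mathbb R^d\times\mathbb R$. Hidden confounding appears as dependence between $\xi_X$ and $\xi_Y$, and this dependence is unrestricted. The causal function $f$ is an arbitrary Borel function.

**Assumption 1.** The noise has mean zero, $\mathbb E\xi_Y^2<\infty$, and $\xi_X$ has moments of all orders.

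A *shift* replaces the assignment of $X$ by $X:=\xi_X+v$, where $v\in\mathbb R^d$. For a Borel predictor $f_\diamond$, let $R_v(f_\diamond)$ be its mean squared error under this shift. The training distribution, every intervention on $A$, and every addition of independent noise to $X$ are mixtures of shifts. This holds however $g$ behaves outside the support of $A$.

Write a predictor as $f+w$. Since $R_v(f)=\mathbb E\xi_Y^2$, its gain over the causal function is
$$
\Delta_w(v):=R_v(f)-R_v(f+w)=2\,\mathbb E[\xi_Y\,w(\xi_X+v)]-\mathbb E[w(\xi_X+v)^2], \tag{2}
$$
with value $-\infty$ if the last expectation is infinite.

**Definition 1.** A predictor is *minimax* if it minimizes $\sup_vR_v$ among all Borel functions. The predictor $f+w$ *dominates* $f$ if $\Delta_w(v)>0$ for every $v\in\mathbb R^d$.

A dominating predictor is also strictly better than $f$ under every mixture of shifts.

## 3 Shift Interventions

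### 3.1 The Threshold at Four Covariates

Define
$$
\mu:=\mathbb E[\xi_Y\xi_X],\qquad Q:=\mathbb E[\xi_Y\xi_X\xi_X^\top].
$$

**Theorem 1 (Admissibility of the causal function).** *Let Assumption 1 hold.*

*(i) For every $d$, the causal function is minimax.*

*(ii) If $d\le3$, every minimax predictor equals $f$ Lebesgue-almost everywhere.*

*(iii) Suppose that $\mu\ne0$ and that the form $\omega\mapsto\omega^\top Q\omega$ has rank at least three on the hyperplane $\mu^\perp$. Then there are a bounded real-analytic function $w$ and a constant $c>0$ such that*
$$
R_v(f+w)\le R_v(f)-c\,(1+|v|)^{-5}\qquad\text{for all }v\in\mathbb R^d.
$$

For $d\ge4$, the pairs $(\mu,Q)$ that violate the condition in (iii) lie in a proper algebraic subset. In this sense the causal function is generically dominated. By (i), the gain cannot be bounded away from zero.

**Example 1 (A linear model).** Let $H_1,\dots,H_4$ be independent standard exponential variables, centered to have mean zero. Let $\xi_X=H$ and $\xi_Y=\theta^\top H$, and let $f$ be linear. Then $\mu=\theta$ and $Q=2\operatorname{diag}(\theta)$. The condition in (iii) holds if every $\theta_j$ and the sum $\sum_j\theta_j$ are nonzero. Thus $f$ is the unique linear minimax solution, yet it is dominated. For $\theta=(1,1,1,-1)$, the form on $\mu^\perp$ is indefinite.

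The following heuristic explains the theorem and is not used in its proof. For slowly varying $w$,
$$
\Delta_w\approx2\mu^\top\nabla w+\operatorname{tr}(Q\nabla^2w)-w^2.
$$
The direction $\mu$ plays the role of time. If $Q$ is definite on $\mu^\perp$, we obtain a semilinear heat inequality in $d-1$ space dimensions. Its exponent two exceeds the critical exponent of Fujita (1966) exactly when $d-1\ge3$.

If $Q$ is indefinite, heat flows forward in some directions and backward in others. There is then no maximum principle, and the symbol of the operator vanishes on a cone. We use the curvature of this cone to invert the operator $w\mapsto\mathbb E[\xi_Yw(\xi_X+\cdot)]$ at low frequencies, as a map from $L^{6/5}$ to $L^{12/5}$. Squaring maps $L^{12/5}$ back to $L^{6/5}$, so a fixed-point argument applies.

**Remark 1 (Identifiability).** The correction $w$ depends only on the law of $(\xi_X,\xi_Y)$. This law is identified from the observational distribution whenever $f$ is, because $\xi_X=X-\mathbb E[X\mid A]$ and $\xi_Y=Y-f(X)$.

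**Remark 2 (Partial shifts).** Suppose that $\xi_X=(V,Z)$ and only $V$ is shifted. The natural benchmark is then the invariant predictor $f+\mathbb E[\xi_Y\mid Z]$, as in Gnecco et al. (2023). It is dominated whenever the pair $(V,\xi_Y-\mathbb E[\xi_Y\mid Z])$ satisfies the condition in (iii).

**Remark 3 (Other losses).** Let $\ell$ be a convex loss whose derivative is $L$-Lipschitz, and let $t$ minimize $\mathbb E\ell(\xi_Y-t)$. Then $\ell(y-z)\le\ell(y)-\ell'(y)z+Lz^2/2$. If the condition in (iii) holds with $\ell'(\xi_Y-t)$ in place of $\xi_Y$, the predictor $f+t+w/L$ therefore dominates $f+t$ under $\ell$.

### 3.2 The Gaussian Model Is the Exception

Theorem 1(iii) does not apply to symmetric noise, for which $Q=0$. In high dimensions, symmetry does not protect the causal function either.

**Theorem 2 (Independent confounders).** *Let $(H_j,U_j)_{j\ge1}$ be independent and identically distributed centered pairs with $\mathbb EU_1^2<\infty$ and $\mathbb Ee^{\epsilon|H_1|}<\infty$ for some $\epsilon>0$. Let $\xi_X=(H_1,\dots,H_d)$ and $\xi_Y=U_1+\dots+U_d$. Consider the condition that, for some $\kappa\in\mathbb R$,*
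$$
\mathbb E[U_1\phi(H_1)]=\kappa\,\mathbb E[\phi'(H_1)]\qquad\text{for all }\phi\in C_b^1(\mathbb R). \tag{3}
$$

*(i) If (3) holds, then for every $d$, every minimax predictor equals $f$ almost everywhere.*

*(ii) If (3) fails, then $f$ is dominated for all sufficiently large $d$.*

For linear confounding, $U_j=H_j$, condition (3) is Stein's characterization of the normal distribution. Within this family, the trade-off described in the introduction holds in all dimensions only for Gaussian noise. Both parts remain true if $\xi_X$ is multiplied by an invertible matrix.

The gain need not be small.

**Example 2 (Size of the gain).** Let $d\ge5$, $\xi_X\sim\mathcal N(0,I_d)$ and $\xi_Y=|\xi_X|^2-d$. The causal function has risk $2d$. The predictor $f(x)-2(d-4)/|x|^2$ has risk
$$
2d-4(d-4)^2\,\mathbb E|\xi_X+v|^{-4}.
$$
For suitable $a$ and $n$, the predictor $f(x)-a|x|^{-2n}$ also dominates $f$, and its risk at $v=0$ is $(1-1/e+o(1))\,2d$ as $d\to\infty$. It removes about 37% of the unshifted risk and loses under no shift.

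## 4 Other Classes of Interventions

We now ask for which interventions the causal function is at least minimax. Let $\mathcal S$ be a nonempty set of Markov kernels on $\mathbb R^d$. We assume that $\mathcal S$ is closed under composition and that each $K\in\mathcal S$ maps every density $p$ to a density $pK$. The intervention $K$ replaces $X$ by a draw $X^K$ from $K(X,\cdot)$ before $Y$ is generated. Such interventions are confounding-preserving in the sense of Jakobsen (2021).

**Definition 2.** The class $\mathcal S$ is *asymptotically confounding-removing* if there are finite mixtures $K_n$ of its elements such that $\|pK_n-p'K_n\|_1\to0$ for all densities $p,p'$.

**Theorem 3 (A zero–one law).**

*(i) If $\mathcal S$ is asymptotically confounding-removing, then $f$ minimizes the worst-case risk over $\mathcal S$ in every model in which $X$ has a density.*

*(ii) Otherwise, for every $\epsilon>0$, there is such a model in which $f$ has risk one and another predictor has risk at most $\epsilon$ under every $K\in\mathcal S$.*

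The proof adapts the argument behind zero–two laws for Markov operators (Derriennic, 1976).

For Lie groups, the condition can be checked as follows. Call a closed amenable subgroup $P$ of a Lie group $G$ a *boundary subgroup* if $G/P$ is compact and every probability measure on $G/P$ has translates that converge weakly to the point mass at the coset $P$. Every connected Lie group has a boundary subgroup (Furstenberg, 1963; Glasner, 1976). For $GL_k(\mathbb R)$, the lower triangular matrices form one.

**Proposition 1 (Groups of interventions).** *Let $G$ act smoothly on $\mathbb R^d$ and have a boundary subgroup $P$. Then $G$ is asymptotically confounding-removing if and only if every $P$-invariant element of $L^\infty(\mathbb R^d)$ is constant.*

Sufficiency is the Hunt–Stein argument (see Bondar and Milnes, 1981). As an application, let $GL_k(\mathbb R)$ mix the rows of a $k\times T$ matrix of covariates. The condition holds for $T=1$. It fails for $T\ge2$, since $x_{11}/x_{12}$ is $P$-invariant. For $2\le T\le k$ this happens although the interventions can move any matrix of full rank to any other. The next example is a variant of Stein's counterexample to the Hunt–Stein theorem.

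**Example 3 (A linear Gaussian model in which $f$ is not minimax).** Let $X=I_2+Z$, where the $2\times2$ matrix $Z$ has independent standard normal entries, and let $\xi_Y=Z_{11}-Z_{22}$. Under every intervention $X\mapsto BX$ with invertible $B$, the causal function has risk $2$. The predictor
$$
f(x)+\frac{2}{\pi\sqrt e}\operatorname{sign}(x_{11}^2-x_{12}^2)
$$
has risk at most $2-4/(\pi^2e)$ under each of them.

## 5 Summary and Future Work

Under unbounded shifts, the causal function is minimax, but from four covariates on it is generically dominated. Under other classes of interventions that are closed under composition, it is minimax in all models exactly when their mixtures asymptotically remove the confounding.

Our results concern population risks, and they leave three questions open. Theorem 1(iii) does not determine the largest possible gain. Theorems 1 and 2 do not classify all models with degenerate $(\mu,Q)$ in a fixed dimension $d\ge4$. We also do not know how much of the gain survives when $f$ and the noise distribution must be estimated.

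## A Proofs

Write $U=\xi_Y$, $\xi=\xi_X$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. Positive constants $c,C$ may change from line to line. We repeatedly use
$$
\langle x+z\rangle\le\sqrt2\,\langle x\rangle\langle z\rangle. \tag{4}
$$
The *spectrum* of a function is the set outside which its Fourier transform vanishes.

### A.1 Proof of Theorem 1(i) and (ii)

We use the method of Blyth (1951), in the form of the test function argument of Mitidieri and Pohozaev (2001). Let $\varphi(x)=\langle x\rangle^{-2d}$.

**Lemma 1.** *Let $D$ be an invertible matrix with $\|D\|\le1$, and put $\varphi_D(x)=\varphi(Dx)$. Suppose that $|\mathbb E[U\varphi_D(x-\xi)]|\le\epsilon\,\varphi_D(x)$ for all $x$. If $\Delta_w(v)\ge\delta\ge0$ for all $v$, then*
$$
\delta\le C\epsilon^2,\qquad \int w^2\varphi_D\le C\epsilon\int|w|\varphi_D\le C^2\epsilon^2\int\varphi_D,
$$
*where $C$ depends only on the law of $\xi$.*

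**Proof.** Since $\Delta_w\ge0$, we have $\mathbb Ew(\xi+v)^2\le4\mathbb EU^2$ for all $v$. This justifies the use of Fubini's theorem below. By (4), $\mathbb E\varphi_D(x-\xi)\ge c\,\varphi_D(x)$ with $c=2^{-d}\mathbb E\langle\xi\rangle^{-2d}$. In particular, $\int w^2\varphi_D<\infty$. Integrating (2) against $\varphi_D(v)\,dv$ gives
$$
\delta\int\varphi_D+c\int w^2\varphi_D\le2\epsilon\int|w|\varphi_D.
$$
The first claim follows from $2\epsilon|w|-cw^2\le\epsilon^2/c$. The second follows from the Cauchy–Schwarz inequality, with $C=2/c$. ∎

Rotate the coordinates so that $\mathbb E[U\xi_j]=0$ for $j\ge2$. For $R\ge1$, let $D=\operatorname{diag}(R^{-2},R^{-1},\dots,R^{-1})$. Then $\mathbb EU=0$, $|\mathbb E[UD\xi]|\le CR^{-2}$ and $|D\xi|\le|\xi|/R$. The first and second derivatives of $\varphi$ are bounded by $C\varphi$. Taylor's formula and (4) therefore show that Lemma 1 applies with $\epsilon=CR^{-2}$.

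Letting $R\to\infty$ gives $\delta=0$. No predictor has a gain bounded away from zero, which proves (i).

Now let $d\le3$ and let $f+w$ be minimax, so that $\Delta_w\ge0$. We have $\int\varphi_D=CR^{d+1}$ and $\varphi_D\uparrow1$ as $R\to\infty$. Lemma 1 therefore gives $w\in L^2$. The functions $R^{-2}\varphi_D$ are bounded in $L^2$ and tend to zero uniformly, hence weakly in $L^2$. Consequently,
$$
\int w^2\varphi_D\le C\int|w|\,R^{-2}\varphi_D\to0.
$$
Thus $w=0$ almost everywhere, which proves (ii). ∎

### A.2 Proof of Theorem 1(iii)

Choose $\omega_0$ with $\omega_0^\top\mu=1$. Choose $\omega_1,\omega_2,\omega_3$ spanning a three-dimensional subspace of $\mu^\perp$ on which $Q$ is nondegenerate. It suffices to find a correction that is a function of $(\omega_0^\top x,\dots,\omega_3^\top x)$. We may therefore assume that $\xi=(\xi_0,\xi')\in\mathbb R\times\mathbb R^3$ and
$$
\mathbb E[U\xi_0]=1,\qquad\mathbb E[U\xi']=0,\qquad Q':=\mathbb E[U\xi'\xi'^\top]\text{ is nonsingular}.
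$$
The operator $Lw(v):=\mathbb E[Uw(\xi+v)]$ is convolution with a finite signed measure. Its Fourier multiplier is the smooth function
$$
m(\omega)=\mathbb E[Ue^{i\omega^\top\xi}],\qquad\omega=(\tau,\zeta)\in\mathbb R\times\mathbb R^3.
$$

We invert $L$ by a restriction estimate and then use a contraction. The first step is in the spirit of Kenig et al. (1987). Gutiérrez (2004) combines the two steps for a Helmholtz-type equation. The next lemma is a standard case of the Stein–Tomas theorem (Tomas, 1975; Greenleaf, 1981). We include the argument because we need a uniform constant.

**Lemma 2.** *Let $J\subset\mathbb R^2$ be a square of side at most one with sides parallel to the axes. Let $\gamma\in C^2(J)$ satisfy $|\partial_1^2\gamma|\ge\kappa>0$. If $\phi\in L^2(\mathbb R^3)$ has spectrum in*
$$
\{\zeta:(\zeta_1,\zeta_2)\in J,\ |\zeta_3-\gamma(\zeta_1,\zeta_2)|\le\delta\},
$$
*then $\|\phi\|_6\le C\kappa^{-1/6}\delta^{1/2}\|\phi\|_2$, where $C$ is an absolute constant.*

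**Proof.** Fix $\zeta_2$ and let $T_yh(x)=\int e^{i(x\zeta_1+y\gamma(\zeta_1,\zeta_2))}h(\zeta_1)\,d\zeta_1$, where the integral runs over the first side of $J$. The operators $T_yT_{y'}^*$ are uniformly bounded on $L^2$. By van der Corput's lemma, their kernels are bounded by $C(\kappa|y-y'|)^{-1/2}$. Interpolation gives
$$
\|T_yT_{y'}^*\|_{6/5\to6}\le C(\kappa|y-y'|)^{-1/3}.
$$
The Hardy–Littlewood–Sobolev inequality in $y$ and the $TT^*$ argument yield $\|T_yh(x)\|_{L^6(dx\,dy)}\le C\kappa^{-1/6}\|h\|_2$.

Now integrate over $\zeta_2$ as well. The Hausdorff–Young and Hölder inequalities bound the $L^6$ norm in $x_2$ by a constant times the $L^2$ norm in $\zeta_2$. Together with Minkowski's inequality, this gives
$$
\Big\|\int_Je^{i(x_1\zeta_1+x_2\zeta_2+x_3\gamma)}h\,d\zeta_1d\zeta_2\Big\|_{L^6(\mathbb R^3)}\le C\kappa^{-1/6}\|h\|_{L^2(J)}.
$$
Apply this bound to each surface $\zeta_3=\gamma+s$ with $|s|\le\delta$. Integrating in $s$ and using the Cauchy–Schwarz inequality proves the lemma. ∎

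**Lemma 3.** *There is $\eta>0$ such that $|m|\le1/4$ on $B=\{|\omega|\le\eta\}$, the zeros of $m$ in $B$ form a null set, and the following holds for all $0<\lambda\le1/4$. If $h\in L^2(\mathbb R^4)$ has spectrum in $\Omega_\lambda=\{\omega\in B:|m(\omega)|\le\lambda\}$, then*
$$
\|h\|_6\le C\lambda^{5/6}\log(1/\lambda)\,\|h\|_2. \tag{5}
$$

**Proof.** *Step 1: The shape of $\Omega_\lambda$.* We have $m(0)=0$ and $\nabla m(0)=(i,0,0,0)$. By the implicit function theorem, the equation $\operatorname{Im}m=0$ near the origin is equivalent to $\tau=\tau_0(\zeta)$, where $\tau_0$ is smooth and $\tau_0(\zeta)=O(|\zeta|^2)$. Put
$$
a(\zeta):=\operatorname{Re}m(\tau_0(\zeta),\zeta)=q(\zeta)+O(|\zeta|^3),\qquad q(\zeta):=-\tfrac12\zeta^\top Q'\zeta.
$$
Near the origin, $\partial_\tau\operatorname{Im}m\ge1/2$. For small $\eta$, every point of $\Omega_\lambda$ therefore satisfies
$$
|\tau-\tau_0(\zeta)|\le2\lambda,\qquad|a(\zeta)|\le C\lambda. \tag{6}
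$$
In particular, the zeros of $m$ in $B$ lie on a graph.

*Step 2: An estimate in $\mathbb R^3$.* Let $\phi\in L^2(\mathbb R^3)$ have spectrum in $\{|\zeta|\le\eta,\ |a(\zeta)|\le C\lambda\}$. We claim that
$$
\|\phi\|_6\le C\lambda^{1/2}\log(1/\lambda)\,\|\phi\|_2. \tag{7}
$$
Split the spectrum into the ball $|\zeta|\le\sqrt\lambda$ and $O(\log(1/\lambda))$ annuli $r\le|\zeta|\le2r$ with $\sqrt\lambda\le r\le\eta$. On the ball, Bernstein's inequality gives the factor $C\lambda^{1/2}$.

After rescaling, the part of $\phi$ in an annulus has spectrum in
$$
E=\{1\le|\zeta|\le2,\ |a_r(\zeta)|\le\delta\},\qquad a_r(\zeta):=r^{-2}a(r\zeta),\quad\delta:=C\lambda/r^2.
$$
As $r\to0$, the function $a_r$ converges to $q$ in $C^2(\{|\zeta|\le3\})$.

Consider a point of the compact set $\{q=0,\ 1\le|\zeta|\le2\}$. There $\nabla q\ne0$. A nondegenerate quadratic form on $\mathbb R^3$ cannot vanish on a plane, so $q$ is nonzero on some tangent vector. In suitable orthonormal coordinates, the cone $\{q=0\}$ is thus locally a graph $\zeta_3=\gamma(\zeta_1,\zeta_2)$ with $\partial_1^2\gamma\ne0$ and $\partial_3q\ne0$. Finitely many such boxes cover the compact set, and these properties persist under small $C^2$ perturbations of $q$.

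Hence there are $\eta,\delta_0,\kappa>0$ such that, for $r\le\eta$ and $\delta\le\delta_0$, the set $E$ is covered by a bounded number of rotated sets as in Lemma 2, with thickness $C\delta$. (If $q$ is definite, $E$ is empty.) A function with spectrum in $E$ therefore has $L^6$ norm at most $C\delta^{1/2}$ times its $L^2$ norm. For $\delta>\delta_0$, the same bound follows from Bernstein's inequality.

Undoing the rescaling multiplies the constant by $r^{3(1/2-1/6)}=r$, and $r\delta^{1/2}=C\lambda^{1/2}$. Summing over the annuli proves (7).

*Step 3: The remaining variable.* Write $h=h(t,y)$ with $t\in\mathbb R$ and $y\in\mathbb R^3$. By (6), for each $\zeta$ the frequency $\tau$ lies in an interval of length $4\lambda$. The Cauchy–Schwarz inequality and Plancherel's theorem give $\|h(t,\cdot)\|_2^2\le C\lambda\|h\|_2^2$ for every $t$. Thus
$$
\int\|h(t,\cdot)\|_2^6\,dt\le C\lambda^2\|h\|_2^6.
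$$
By (6), the estimate (7) applies to each $h(t,\cdot)$. Combining the two bounds proves (5). ∎

**Lemma 4.** *There is a bounded linear operator $S:L^{6/5}(\mathbb R^4)\to L^{12/5}(\mathbb R^4)$ with the following properties. It maps real functions to real functions, each $SF$ has spectrum in $B$, and $LSF=F$ whenever $F$ has spectrum in $B$.*

**Proof.** For $\lambda=2^{-j}$ with $j\ge2$, let $\Pi_\lambda$ be the Fourier projection onto $\Omega_\lambda\setminus\Omega_{\lambda/2}$. Let $S_\lambda$ be $\Pi_\lambda$ followed by the multiplier $1/m$. Put $\rho=\lambda^{5/6}\log(1/\lambda)$.

By (5) and duality, $\|\Pi_\lambda F\|_2\le C\rho\|F\|_{6/5}$. Hence $\|S_\lambda F\|_2\le C\lambda^{-1}\rho\|F\|_{6/5}$. Hölder's inequality gives $\|h\|_{12/5}\le\|h\|_2^{3/4}\|h\|_6^{1/4}$. A second use of (5) yields
$$
\|S_\lambda F\|_{12/5}\le C\lambda^{-1}\rho^{5/4}\|F\|_{6/5}=C\lambda^{1/24}\log^{5/4}(1/\lambda)\,\|F\|_{6/5}.
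$$
Thus $S=\sum_\lambda S_\lambda$ converges in operator norm, and each $SF$ has spectrum in $B$. The operator preserves real functions because $m(-\omega)=\overline{m(\omega)}$.

If $F\in L^{6/5}$ has spectrum in $B$, then $F\in L^2$. Since the zeros of $m$ form a null set, $\sum_\lambda LS_\lambda F=\sum_\lambda\Pi_\lambda F=F$ in $L^2$. As $L$ is bounded on $L^{12/5}$, we obtain $LSF=F$. ∎

**Completion of the proof.** We first bound the quadratic term in (2) by a function with spectrum in $B$. Let $\psi\ne0$ be a Schwartz function with spectrum in $\frac12B$, and set
$$
k=C_0\,\langle\cdot\rangle^{-5}*|\psi|^2.
$$
Then $k\in L^1(\mathbb R^4)$ has spectrum in $B$, and $k(x)\ge cC_0\langle x\rangle^{-5}$ by (4).

Let $w\in L^{12/5}$ be real with spectrum in $B$. It has a bounded real-analytic version, which we use. Its square has spectrum in $2B$, so $w^2=\chi*w^2$ for a fixed Schwartz function $\chi$. By (4) and Assumption 1, $\mathbb E|\chi(z+\xi)|\le C\langle z\rangle^{-5}$. We can therefore choose $C_0$, independently of $w$, such that
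$$
\mathbb Ew(\xi+v)^2\le(k*w^2)(v)\qquad\text{for all }v. \tag{8}
$$

Let $M=\|S\|\,\|k\|_1$. Choose a nonzero $F_0\ge0$ with $\|F_0\|_{6/5}\le1/(8M^2)$, and define
$$
\Phi(w)=S\big(k*(w^2+F_0)\big).
$$
On the ball of radius $1/(4M)$ in the real space $L^{12/5}$, we have $\|\Phi(w)\|_{12/5}\le3/(16M)$. By Hölder's inequality,
$$
\|\Phi(w)-\Phi(\tilde w)\|_{12/5}\le M\|w+\tilde w\|_{12/5}\|w-\tilde w\|_{12/5}\le\tfrac12\|w-\tilde w\|_{12/5}.
$$
Hence $\Phi$ has a fixed point $w$. It has spectrum in $B$, and Lemma 4 gives $Lw=k*w^2+k*F_0$. Both sides are continuous, so this holds everywhere. By (2) and (8),
$$
\Delta_w(v)\ge2Lw(v)-(k*w^2)(v)\ge2(k*F_0)(v)\ge c\langle v\rangle^{-5}.
$$
Composing $w$ with the linear map chosen at the start proves (iii). ∎

### A.3 Proof of Theorem 2

**(i)** Let $e=(1,\dots,1)$. Applying (3) to each coordinate gives $\mathbb E[U\phi(\xi)]=\kappa\,\mathbb E[e^\top\nabla\phi(\xi)]$ for $\phi\in C_b^1(\mathbb R^d)$. Let $D$ multiply $e$ by $1/R$ and fix $e^\perp$. By (4), Lemma 1 applies with $\epsilon=C/R$. Moreover, $\int\varphi_D=CR$ and $\varphi_D\ge\varphi$. If $f+w$ is minimax, it follows that $\int w^2\varphi\le C/R$ for all $R\ge1$. Thus $w=0$ almost everywhere.

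**(ii)** *Step 1: The first nonzero moments.* Near zero, write
$$
\psi(s):=\frac{\mathbb E[U_1e^{sH_1}]}{\mathbb E[e^{sH_1}]}=\sum_{l\ge1}\kappa_ls^l.
$$
Suppose that $\psi$ is linear. By analytic continuation, $\mathbb E[U_1e^{isH_1}]=i\kappa_1s\,\mathbb Ee^{isH_1}$ for all real $s$. Fourier inversion and bounded approximation then give (3). Since (3) fails, there is a smallest $k\ge2$ with $\kappa_k\ne0$.

Let $N=\lfloor d/3\rfloor$ and $Z_b=2H_{3b-2}-H_{3b-1}-H_{3b}$ for $b\le N$. By independence,
$$
\mathbb E[Ue^{s^\top Z}]=\mathbb E[e^{s^\top Z}]\sum_b\big(\psi(2s_b)+2\psi(-s_b)\big)=\beta\sum_bs_b^k+O(|s|^{k+1}),
$$
where $\beta=\kappa_k(2^k+2(-1)^k)\ne0$. Hence
$$
\sum_{|\alpha|\le k}\frac{\mathbb E[UZ^\alpha]}{\alpha!}\,\partial^\alpha=\beta\sum_b\partial_b^k. \tag{9}
$$
As in Section A.2, it suffices to construct a correction for the pair $(Z,U)$.

*Step 2: A differential inequality.* On $\mathbb R^N$, define
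$$
W(x)=\begin{cases}(-1)^{k/2}\langle x\rangle^{-k},&k\text{ even},\\ \langle x\rangle^{-2k}\sum_bx_b^k,&k\text{ odd}.\end{cases}
$$
Then $|\partial^\alpha W|\le C_{\alpha,N}\langle x\rangle^{-k-|\alpha|}$. We use the formula
$$
\partial_b^l\,G(|x|^2)=\sum_{l/2\le j\le l}c_{l,j}\,x_b^{2j-l}G^{(j)}(|x|^2),
$$
whose coefficients are positive and do not depend on $N$.

For even $k$, the term $j=k/2$ of $\partial_b^kW$ equals $c_k\langle x\rangle^{-2k}$ with $c_k>0$. The other terms are at most $C_kx_b^2\langle x\rangle^{-2k-2}$ in absolute value.

For odd $k$, apply Leibniz's rule. The term with no derivative on $\langle x\rangle^{-2k}$ equals $k!\langle x\rangle^{-2k}$. The terms with $1$ to $k-1$ derivatives on this factor are bounded by $C_kx_b^2\langle x\rangle^{-2k-2}$. Since $k$ is odd, the term with $k$ derivatives on it is bounded by $C_k|x_b|\langle x\rangle^{-2k-1}$.

In both cases, summing over $b$ gives
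$$
\sum_b\partial_b^kW\ge(c_kN-C_k\sqrt N)\langle x\rangle^{-2k}.
$$
For all large $N$, the right-hand side is at least $\langle x\rangle^{-2k}$.

*Step 3: Rescaling.* Fix such an $N$. Put $w(x)=\epsilon\beta R^{-k}W(x/R)$ and $y=v/R$, where $R\ge1$. Taylor's formula, (9) and (4) give, uniformly in $v$,
$$
\mathbb E[Uw(Z+v)]\ge\epsilon R^{-2k}(\beta^2-C/R)\langle y\rangle^{-2k},\qquad
\mathbb Ew(Z+v)^2\le C\epsilon^2R^{-2k}\langle y\rangle^{-2k}.
$$
For large $R$ and small $\epsilon$, the gain is positive for every $v$. ∎

### A.4 Proofs of Theorem 3 and Proposition 1

Let $\bar{\mathcal S}$ be the set of finite mixtures of elements of $\mathcal S$. It is closed under composition and acts by contractions on $L_0^1=\{\sigma\in L^1:\int\sigma=0\}$. By the Hahn–Banach theorem,
$$
\delta(\sigma):=\inf_{K\in\bar{\mathcal S}}\|\sigma K\|_1=\max_{\|w\|_\infty\le1}\ \inf_{K\in\mathcal S}\int(Kw)\,\sigma. \tag{10}
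$$

**Lemma 5.** *The following statements are equivalent.*

*(a) The class $\mathcal S$ is asymptotically confounding-removing.*

*(b) For every $w\in L^\infty$, the weak\*-closed convex hull of $\{Kw:K\in\mathcal S\}$ contains a constant.*

*(c) The function $\delta$ vanishes on $L^1_0$.*

**Proof.** Under (a), any weak\* cluster point of $(K_nw)$ annihilates $L_0^1$ and is therefore constant. This gives (b). By (10), (b) implies (c).

Assume (c), and let $(\sigma_j)$ be dense in $L_0^1$. For each $n$, successively choose $L_1,\dots,L_n\in\bar{\mathcal S}$ with $\|\sigma_jL_1\cdots L_j\|_1\le1/n$. Then $K_n=L_1\cdots L_n$ satisfies $\|\sigma_jK_n\|_1\le1/n$ for all $j\le n$, which gives (a). ∎

**Proof of Theorem 3.** (i) Let $p$ be the density of $X$ and $\sigma(x)=\mathbb E[U\mid X=x]\,p(x)$. Then
$$
\mathbb E\big|\mathbb E[U\mid X^{K_n}]\big|=\|\sigma K_n\|_1\to0.
$$
The squares of these conditional expectations are uniformly integrable, so the convergence also holds in $L^2$. The smallest possible risk under $K_n$ thus tends to $\mathbb EU^2$. No predictor has a smaller worst-case risk.

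(ii) By Lemma 5, there is $\sigma_0\in L_0^1$ with $\delta(\sigma_0)>0$. Choose $K_0\in\bar{\mathcal S}$ that nearly attains the infimum, and put $\sigma=\sigma_0K_0$. Closure under composition gives $\delta(\sigma)\ge\delta(\sigma_0)$. We can therefore arrange that
$$
\delta(\sigma)>(1-\epsilon/2)\|\sigma\|_1.
$$
The function $\delta$ is homogeneous and 1-Lipschitz. We may thus assume in addition that $\sigma$ has compact support and $\|\sigma\|_1=1$.

Let $X$ have density $|\sigma|$, let $g$ be the constant $\mathbb EX$, and let $U=\operatorname{sign}\sigma(X)$. Then $\mathbb EU=0$ and $\mathbb EU^2=1$. By (10), there is a function $w$ with $|w|\le1$ and $\mathbb E[Uw(X^K)]\ge1-\epsilon/2$ for all $K\in\mathcal S$. The risk of $f+w$ is at most $\epsilon$ under each $K$. ∎

**Proof of Proposition 1.** The group $G$ acts continuously on bounded subsets of $L^\infty$ with the weak\* topology. Since $P$ is amenable, the closed convex hull of $\{w\circ p:p\in P\}$ contains a $P$-invariant function. If all such functions are constant, Lemma 5(b) holds.

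Conversely, let Lemma 5(b) hold and let $\phi\in L^\infty$ be $P$-invariant. The map $\gamma P\mapsto\phi\circ\gamma^{-1}$ is weak\* continuous on the compact space $G/P$. Every element of the closed convex hull of the orbit of $\phi$ therefore has the form
$$
\phi_\nu=\int\phi\circ\gamma^{-1}\,d\nu(\gamma P)
$$
for a probability measure $\nu$. Choose $\nu$ such that $\phi_\nu$ is constant. Every translate of $\nu$ yields the same constant. Some translates converge to the point mass at $P$, so $\phi$ equals this constant. ∎

### A.5 Calculations for Examples 2 and 3

**Example 2.** Let $n$ be an integer with $1\le n<d/4$. Put $w(x)=-a|x|^{-2n}$ and $b=2n(d-2n-2)$. Gaussian integration by parts shows that $\mathbb E[Uw(\xi+v)]$ is the expected Laplacian of $w$ at $\xi+v$. Hence
$$
\Delta_w(v)=2ab\,\mathbb E|\xi+v|^{-2n-2}-a^2\,\mathbb E|\xi+v|^{-4n}.
$$
The choice $n=1$ and $a=b$ gives the first formula in the example.

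In general, $|\xi+v|^2$ is a Poisson mixture of $\chi^2_\nu$ variables with $\nu\ge d$. Put $M_j(\nu)=\mathbb E(\chi_\nu^2)^{-j}=\prod_{i=1}^j(\nu-2i)^{-1}$. The ratio $M_{n+1}/M_{2n}$ is nondecreasing in $\nu$. With $a=bM_{n+1}(d)/M_{2n}(d)$, each mixture component thus contributes at least $a^2M_{2n}(\nu)>0$, so $f+w$ dominates $f$. Finally,
$$
\frac{\Delta_w(0)}{2d}=\frac{2n^2}{d}\prod_{i=1}^n\Big(1-\frac{2n}{d-2i}\Big),
$$
which tends to $1/e$ for $n=\lfloor\sqrt{d/2}\rfloor$.

**Example 3.** Let $w(x)=\operatorname{sign}(x_{11}^2-x_{12}^2)$. We may normalize the first row $(b_1,b_2)$ of $B$ to have length one. Put $s=(b_1+b_2)/\sqrt2$ and $t=(b_1-b_2)/\sqrt2$. Then $w(BX)=\operatorname{sign}(S)\operatorname{sign}(T)$, where $S\sim\mathcal N(s,1)$ and $T\sim\mathcal N(t,1)$ are independent, $\operatorname{Cov}(U,S)=t$ and $\operatorname{Cov}(U,T)=s$.

Let $\phi$ and $\Phi$ denote the standard normal density and distribution function. Since $t(2\Phi(t)-1)\ge2t^2\phi(t)$ and $s^2+t^2=1$,
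$$
\mathbb E[Uw(BX)]=2\phi(s)\,t\,(2\Phi(t)-1)+2\phi(t)\,s\,(2\Phi(s)-1)\ge4\phi(s)\phi(t)=\frac2{\pi\sqrt e}.
$$
The risk bound follows because $w^2=1$ almost surely.
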